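# A Short Proof of Cohen's Theorem on Goldstein–Armijo Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen proved that, for smooth strongly convex functions, the rate bound for descent methods with Goldstein–Armijo stepsizes can be brought arbitrarily close to the bound for exact line minimization. We give a short, self-contained proof, based on Taylor's theorem and one application of convexity. It requires a continuous Hessian with eigenvalues between two positive constants, and no third derivatives. For directions satisfying an angle condition, it gives an explicit contraction of the error in function value at every iteration. For deflected gradient methods whose eigenvalue bounds hold only at the iterates, the result is asymptotic, as is Cohen's.

**Key Words.** Goldstein rule, Armijo rule, linear convergence, Kantorovich ratio.

## 1. Introduction

Let $f:R^n\to R$ be minimized by the iteration

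$$x_{i+1}=x_i+\lambda_i h_i,\qquad \lambda_i>0. \tag{1}$$

We call (1) a *descent method* if the directions $h_i\ne0$ satisfy, for a fixed $\rho\in(0,1]$,

$$-\langle f'(x_i),h_i\rangle\ge\rho\,|f'(x_i)|\,|h_i|. \tag{2}$$

We call it a *deflected gradient method* if, for symmetric positive-definite matrices $\Gamma_i$,

$$h_i=-\Gamma_i f'(x_i). \tag{3}$$

Our aim is to simplify Cohen's analysis (Ref. 1) of how the choice of $\lambda_i$ affects these methods. We use his notion of rate.

**Definition 1.1.** A sequence $x_i\to x^*$ has *linear rate at least* $q\in[0,1)$ if there is a constant $c$ such that

$$\limsup_{i\to\infty}\,|x_{i+j}-x^*|/|x_i-x^*|\le cq^j,\qquad j=1,2,\dots.$$

The stepsize rules are expressed through

$$\phi_i(\lambda)=f(x_i+\lambda h_i)-f(x_i),\qquad t_i(\lambda)=\frac{\phi_i(\lambda)}{\lambda\phi_i'(0)}. \tag{4}$$

Thus, $t_i$ is the actual decrease divided by the decrease that the tangent line predicts. Rule (G) below is Goldstein's (Ref. 2), and Rule (A′) is a two-sided form of Armijo's (Ref. 3).

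**Rule (M).** The step $\lambda_i$ minimizes $\phi_i$.

**Rule (G).** For a fixed $\alpha\in(0,\frac12)$, the step satisfies

$$\alpha\le t_i(\lambda_i)\le1-\alpha. \tag{5}$$

**Rule (A′).** For fixed $\alpha\in(0,\frac12]$ and $\beta\in(0,1)$, a trial step is multiplied or divided by $\beta$ until

$$t_i(\lambda_i/\beta)<\alpha\le t_i(\lambda_i). \tag{6}$$

**Known Results.** Suppose that the eigenvalues of $f''$ lie in $[m,M]$ and, in case (3), that those of $\Gamma_if''(x_i)$ lie in $[r,R]$, where $m,r>0$. Put $s=\sqrt{1-\rho^2}$ and

$$d_1=\frac{(M-m)+(M+m)s}{(M+m)+(M-m)s},\qquad d_2=\frac{R-r}{R+r}. \tag{7}$$

Throughout, the index $k=1$ refers to (2), and $k=2$ to (3).

(i) Cohen's main result (Ref. 1, Theorem 3.4) assumes that $f\in C^3$ and that the iterates converge to the minimizer. With

$$\alpha=\tfrac12-\epsilon,\qquad \beta=(\tfrac12-\epsilon)/(\tfrac12+\epsilon),\qquad 0<\epsilon<\tfrac12, \tag{8}$$

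Rules (G) and (A′) give linear rates $q_k(\epsilon)$ that tend to $d_k$ as $\epsilon\to0$. His Theorem 3.3 gives the rate $d_k$ for Rule (M) and for the Newton step, and his Theorem 3.5 gives $d_2$ for an Armijo–secant rule. The proofs combine asymptotic expansions with the inequalities of Kantorovich and of Bauer and Householder (Ref. 4).

(ii) For (2) with Rule (M), de Klerk, Glineur, and Taylor (Ref. 5) showed that every step multiplies the error in $f$ by at most $d_1^2$. Their proof adds up interpolation inequalities for smooth strongly convex functions, with multipliers found by semidefinite programming.

(iii) Taylor, Hendrickx, and Glineur (Ref. 6) obtained the sharp bounds for gradient steps of fixed length. Uschmajew and Vandereycken (Ref. 7) carried these over to general directions by a change of metric. The simplest proof of the fixed-step bound that we have found is that of Berg Thomsen *et al.* (Ref. 8), which uses three interpolation inequalities and one residual square. These bounds settle Rule (M), but Rules (G) and (A′) need a further argument.

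(iv) Tan, Varvitsiotis, and Tan (Ref. 9) gave one-step bounds for inexact line searches. Their factor for steepest descent with Rule (A′) is $1-4\alpha(1-\alpha)\beta m/M$. Under (8), it tends to $1-m/M$ rather than to $[(M-m)/(M+m)]^2$.

**Remark 1.1.** The statement of Cohen's Theorem 3.4 has $\beta=\frac12+\epsilon$, while its proof uses (8). The former is a misprint. Indeed, take $f(x)=x^2/2$, $h_i=-x_i$, and $\epsilon\le1/10$. With the misprinted $\beta$, the trial step $3/4$ satisfies (6), so that $x_{i+1}=x_i/4$, although $d_1=0$. Also, our $d_1$ is that of his Lemma 3.2 and Theorem 3.4; it appears with a wrong sign in his Theorem 3.3.

**Major Results.** Theorems 3.1 and 3.2 below prove all the statements in (i), with $C^2$ in place of $C^3$. For (2), Theorem 3.1 holds at every iteration and therefore also contains (ii). We have not found its one-step bounds for Rules (G) and (A′) in the literature. No result from the references is used in the proofs.

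The starting point is an upper bound for $f$ along the gradient ray, Lemma 3.1. We do not claim this inequality as new. At $\lambda=2/(M+m)$, it is the bound of Refs. 5 and 6. At a Polyak-type stepsize, it is Proposition 2 of Barré, Taylor, and d'Aspremont (Ref. 10). Our contribution is a direct geometric proof, together with the observation that the inequality bounds the Goldstein–Armijo steps from below.

Three devices are borrowed. The change of metric and the reflection in Lemma 3.2 come from Ref. 7. Widening $[m,M]$ to suit the stepsize is used in Refs. 7 and 8. Our use of the arithmetic–geometric mean inequality follows a classical proof of the Kantorovich inequality (see Ref. 11).

## 2. Assumptions on $f$

The first two assumptions are in force throughout.

**Assumption (A1).** The function $f$ is of class $C^2$.

**Assumption (A2).** There are constants $0<m\le M$ such that $mI\le f''(y)\le MI$ for all $y$.

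For directions (3), we add one of the following, with $0<r\le R$. The weaker one, (A3), is Cohen's hypothesis.

**Assumption (A3).** For all $i$, $\ rI\le\Gamma_i^{1/2}f''(x_i)\Gamma_i^{1/2}\le RI$.

**Assumption (A3′).** For all $i$ and all $y$, $\ rI\le\Gamma_i^{1/2}f''(y)\Gamma_i^{1/2}\le RI$.

Either one implies $|\Gamma_i|\le R/m$.

Let $x^*$ be the minimizer of $f$, and put $\Delta_i=f(x_i)-f(x^*)$. We suppose that $x_i\ne x^*$, since otherwise the method stops. Taylor's theorem gives

$$m|x_i-x^*|^2\le2\Delta_i\le M|x_i-x^*|^2.$$

Hence, $\{x_i\}$ has linear rate at least $q<1$, with $c=\sqrt{M/m}$, whenever

$$\limsup_{i\to\infty}\Delta_{i+1}/\Delta_i\le q^2. \tag{9}$$

It also gives, for some $y$ between $x_i$ and $x_i+\lambda h_i$,

$$2[1-t_i(\lambda)]=\lambda\langle h_i,f''(y)h_i\rangle/|\phi_i'(0)|. \tag{10}$$

## 3. Rate of Convergence Results

**A Lower Bound on the Stepsize.** We first consider a single gradient step.

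**Lemma 3.1.** Assume (A1) and (A2). Let $g=f'(x)$ and $\Delta=f(x)-f(x^*)$. If $m\le1/\lambda\le M$, then

$$f(x-\lambda g)\le f(x)-\lambda|g|^2+\lambda^2\left[\tfrac12(M+m)|g|^2-mM\Delta\right]. \tag{11}$$

The proof, given in the Appendix, bounds a convex function by two paraboloids and takes a convex combination. The next lemma says that a step whose ratio $t_i$ is not close to $1$ cannot be short.

**Lemma 3.2.** Assume (A1) and (A2). Let $h_i$ satisfy either (2), or (3) with (A3′). For any $\lambda>0$, put $\gamma=2[1-t_i(\lambda)]$. Then,

$$\lambda|\phi_i'(0)|\ge2\min(1,\gamma^2)\,(1-d_k^2)\,\Delta_i. \tag{12}$$

**Proof.** Write $g=f'(x_i)$.

(a) Let $h_i=-g$, so that $|\phi_i'(0)|=|g|^2$. We prove (12) with $d=(M-m)/(M+m)$ in place of $d_k$. By (10), $m\le\gamma/\lambda\le M$. Therefore, Lemma 3.1 applies with the wider bounds

$$m'=m/\max(1,\gamma),\qquad M'=M/\min(1,\gamma).$$

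Since $\phi_i(\lambda)=-\lambda|g|^2+\frac12\gamma\lambda|g|^2$, it reads

$$\gamma|g|^2/\lambda+2m'M'\Delta_i\le(M'+m')|g|^2.$$

Square both sides, and use $(a+b)^2\ge4ab$ on the left. This gives

$$\lambda|g|^2\ge2\gamma\,\frac{4m'M'}{(M'+m')^2}\,\Delta_i.$$

Recall that $1-d^2=4mM/(M+m)^2$. If $\gamma\le1$, the fraction equals $4\gamma mM/(M+\gamma m)^2$, which is at least $\gamma(1-d^2)$. If $\gamma\ge1$, it equals $4mM/[\gamma(M+m/\gamma)^2]$, which is at least $(1-d^2)/\gamma$. Both cases give (12).

(b) Let (3) and (A3′) hold. The substitution $x=\Gamma_i^{1/2}y$ turns $h_i$ into the negative gradient of a function whose Hessian lies between $rI$ and $RI$. It changes neither $\phi_i$ nor $\Delta_i$. So (a) gives (12) with $d_2$.

(c) Let (2) hold. Since (12) depends on $\lambda$ and $h_i$ only through $\lambda h_i$, we may scale $h_i$ so that $-h_i$ is the orthogonal projection of $g$ on the line spanned by $h_i$. Then, $|h_i+g|=\sigma|g|$, with $0\le\sigma\le s<1$. Choose a reflection $Q$, or the identity, that maps $\sigma g$ to $-h_i-g$.

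The symmetric matrix $\Gamma=I+\sigma Q$ has eigenvalues in $[1-s,1+s]$, and $h_i=-\Gamma g$. Thus, (b) applies with $r=m(1-s)$ and $R=M(1+s)$. For these values, $(R-r)/(R+r)=d_1$. ∎

**Convergence Rate with Rules (G), (A′), and (M).** Define

$$\theta=\begin{cases}8\alpha^3&\text{for Rule (G)},\\ 2\alpha\beta&\text{for Rule (A}'),\\ 1&\text{for Rule (M)},\end{cases}\qquad q_k=\sqrt{1-\theta(1-d_k^2)}<1.$$

**Theorem 3.1.** Assume (A1) and (A2), and let the steps obey Rule (G), (A′), or (M).

(a) If the directions satisfy (2), or (3) with (A3′), then, for every $i$,

$$\Delta_{i+1}\le q_k^2\,\Delta_i. \tag{13}$$

(b) If the directions satisfy (3) with (A3), and $x_i\to x^*$, then (9) holds with $q=q_2$.

In both cases, $\{x_i\}$ has linear rate at least $q_k$. For Rule (M), $q_k=d_k$. For Rules (G) and (A′) with the parameters (8), $q_k\to d_k$ as $\epsilon\to0$.

**Proof.** (a) Put $E=(1-d_k^2)\Delta_i$. A step $\lambda$ decreases $f$ by $t_i(\lambda)\,\lambda|\phi_i'(0)|$. We must show that the chosen step decreases it by at least $\theta E$.

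Under Rule (G), $t_i(\lambda_i)\ge\alpha$ and $\gamma\ge2\alpha$. By (12), the decrease is at least $8\alpha^3E$.

Under Rule (A′), the step $\lambda_i/\beta$ has $\gamma\ge1$, so (12) gives $\lambda_i|\phi_i'(0)|\ge2\beta E$. Since $t_i(\lambda_i)\ge\alpha$, the decrease is at least $2\alpha\beta E$.

For Rule (M), note from (10) that the continuous function $t_i$ tends to $1$ at $0$ and to $-\infty$ at $\infty$. Some step therefore has $t_i=\frac12$. By (12), that step decreases $f$ by at least $E$, and the minimizing step does no worse.

(b) We alter $f$ away from $x^*$ so that (a) applies. Let $p$ be the quadratic Taylor polynomial of $f$ at $x^*$. Let $\chi$ be a smooth function of compact support, equal to $1$ near the origin. For $\delta>0$, put

$$F(y)=p(y)+\chi((y-x^*)/\delta)\,[f(y)-p(y)].$$

On the support of the cutoff, $f-p$ and its first two derivatives are uniformly $o(\delta^2)$, $o(\delta)$, and $o(1)$ as $\delta\to0$. By the product rule, $F''\to f''(x^*)$ uniformly on $R^n$.

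Fix $\eta\in(0,r)$. For small $\delta$, the function $F$ satisfies (A1) and (A2) with bounds $m/2$ and $2M$. It equals $f$ near $x^*$, and so has the same minimizer and minimum. Since $|\Gamma_i|\le R/m$ and $f''(x_i)\to f''(x^*)$, we can fix $\delta$ so small that, for all large $i$ and all $y$,

$$(r-\eta)I\le\Gamma_i^{1/2}F''(y)\Gamma_i^{1/2}\le(R+\eta)I.$$

The conditions (5), (6), and $\phi_i'(\lambda_i)=0$ involve only points that tend to $x^*$. For large $i$, the steps therefore obey the same rule for $F$ as for $f$. So (13) holds for large $i$, with $r-\eta$ and $R+\eta$ in place of $r$ and $R$. Letting $\eta\to0$ proves (b).

The last assertions follow from (9) and from the fact that $\theta\to1$ under (8). ∎

This proves Cohen's main theorem. His results on the two remaining rules are consequences of it.

**Newton Step and Combined Stepsize Rule.** The Newton step is

$$\nu_i=-\phi_i'(0)/\phi_i''(0).$$

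The secant step for a trial value $\xi>0$ minimizes the parabola that matches $\phi_i(0)$, $\phi_i'(0)$, and $\phi_i(\xi)$. It equals

$$b_i(\xi)=\frac{\xi}{2[1-t_i(\xi)]}. \tag{14}$$

Cohen's combined rule has fixed parameters $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, and $\xi_0>0$. Each iteration starts from $\xi=\xi_0$.

*Step 1.* Take $\lambda=b_i(\xi)$ if $\phi_i(b_i(\xi))<\phi_i(\xi)$, and $\lambda=\xi$ otherwise.

*Step 2.* Accept $\lambda$ if $t_i(\lambda)\ge\alpha$. Otherwise, replace $\xi$ by $\beta\xi$ and return to Step 1.

**Theorem 3.2.** Assume (A1) and (A2), and let $x_i\to x^*$.

(a) For directions (2), or (3) with (A3), the Newton step gives linear rate at least $d_k$.

(b) For directions (3) with (A3), the combined rule accepts its first candidate for all large $i$ and gives linear rate at least $d_2$.

**Proof.** For the rates, it suffices to show that $t_i(\lambda_i)\to\frac12$. The steps then eventually obey Rule (G) with any given parameter $\alpha'<\frac12$. Applying Theorem 3.1 and letting $\alpha'\to\frac12$ gives (9) with $q=d_k$.

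By (10), (A1), and (A2), any positive steps $\mu_i$ with $\mu_ih_i\to0$ satisfy

$$2[1-t_i(\mu_i)]=(\mu_i/\nu_i)(1+o(1)). \tag{15}$$

Also, $|\nu_ih_i|\le|f'(x_i)|/m\to0$. Hence, $t_i(\mu_i)\to\frac12$ whenever $\mu_i/\nu_i\to1$. This proves (a).

For (b), write $b_i=b_i(\xi_0)$. The matrices $\Gamma_i$ are bounded, so $\xi_0h_i\to0$. By (14) and (15), $b_i/\nu_i\to1$, and thus $t_i(b_i)\to\frac12$. Whenever Step 1 prefers $\xi_0$ to $b_i$, we have $\xi_0t_i(\xi_0)\ge b_it_i(b_i)$. By (14), this is the same as

$$[2t_i(\xi_0)-1]^2\le1-2t_i(b_i),$$

and the right-hand side tends to zero. So the ratio $t_i$ of the first candidate tends to $\frac12$, whichever candidate is chosen. Since $\alpha<\frac12$, that candidate is eventually accepted. ∎

## 4. Conclusions

For $C^2$ functions with $0<mI\le f''\le MI$, Cohen's bounds for the Goldstein, Armijo, exact, Newton, and combined stepsizes all follow from the single estimate (12). The argument needs neither the Kantorovich and Bauer–Householder inequalities nor interpolation inequalities. Under the angle condition, Rules (G), (A′), and (M) require no asymptotic analysis, and their bounds hold from the first iteration. We do not claim that the factors $8\alpha^3$ and $2\alpha\beta$ are the best possible for fixed parameters.

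## 5. Appendix: Proof of Lemma 3.1

We may suppose that $K=M-m>0$, since $M$ can be increased and (11) is continuous in $M$. The function

$$D(z)=f(x+z)-f(x)-\langle g,z\rangle-\tfrac12m|z|^2$$

is convex. Taylor's theorem, first at $x$ and then at $x^*$, gives

$$0\le D(z)\le\tfrac12K|z|^2, \tag{16}$$

$$D(z)\le-\Delta+\tfrac12M|x+z-x^*|^2-\langle g,z\rangle-\tfrac12m|z|^2=C+\tfrac12K|z-v|^2. \tag{17}$$

Here, $v$ and $C$ denote the minimizer and the minimum of the quadratic in (17). Note that $C\ge D(v)\ge0$.

Put $w=g+mv$. The gradient of the quadratic vanishes at $v$, so $M(x+v-x^*)=w$. Evaluating the quadratic at $v$, we get

$$C=-\Delta+\frac{|w|^2}{2M}-\frac{|w|^2-|g|^2}{2m}. \tag{18}$$

Since $\lambda m\le1$, the point $-\lambda g$ is a convex combination of $-\lambda w$ and $v-\lambda w$, with weights $1-\lambda m$ and $\lambda m$. Use (16) at the first point and (17) at the second. Then use $\lambda M\ge1$, $C\ge0$, and (18):

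$$D(-\lambda g)\le\lambda mC+\tfrac12K\lambda^2|w|^2\le\lambda^2\left[mMC+\tfrac12K|w|^2\right]=\lambda^2\left[\tfrac12M|g|^2-mM\Delta\right].$$

By the definition of $D$, this is (11). ∎
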